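\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cl}{cl}

\title{Infinite families of graphs on which sums of squares\\ cannot complete low rank matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the sum-of-squares hierarchy cannot replace incoherence in matrix completion once the rank is at least two. On a random regular bipartite graph of large constant degree, every generic $n\times n$ matrix of rank $r$ is uniquely completable, yet $\Omega(n)$ levels of the hierarchy fail on an open set of matrices. On explicit Ramanujan graphs, $n^{\Omega(1)}$ levels fail. In rank at least three, these levels do not determine any nonzero missing entry of any matrix. The bounds follow from one theorem about graphs whose small subgraphs are sparse. It covers the trace objective and allows bounds on the entries to be added to the relaxation. It also shows that a bounded level needs $n^{2-\Theta(1/r)}$ uniformly sampled entries.
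\end{abstract}

\section{Introduction}

Let $X_0$ be a real $m\times n$ matrix of rank $r$ whose entries are known only on a set $E\subset[m]\times[n]$. The completion problem asks for the remaining entries. The pattern $E$ is the edge set of a bipartite graph $G$ on the rows and columns, and one would like to read from $G$ both whether $X_0$ is determined and how hard it is to find. The problem arises in collaborative filtering, and its symmetric version is closely tied to rigidity and sensor localization~\cite{SC}.

Most known guarantees are of one of two kinds, which we review in Sections~\ref{sec:random} and~\ref{sec:algebraic}.
\begin{itemize}
\item On random graphs and expanders, convex programs recover $X_0$ from nearly linearly many entries, provided that its singular vectors are incoherent~\cite{CT,BJ,BV}.
\item Algebraic methods describe the graphs on which a generic matrix is determined~\cite{KTT,PBN}. They need no incoherence, but in general they give no efficient way to compute the completion.
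\end{itemize}
The sum-of-squares hierarchy~\cite{Laurent} is the natural candidate for combining the two. It is convex, it has polynomial size at every fixed level, and it has access to the equations that define low rank.

\section{Main contributions}

In rank one the combination works. Cosse and Demanet~\cite{CD} proved that the second level, with trace minimization, recovers every matrix with nonzero entries from every connected graph. Cosse~\cite{Cosse} treats higher rank on patterns built from lattice paths, where the entries can be found one minor at a time. He asks whether incoherence is really needed in the results on expanders and random graphs, and suggests that a slightly larger semidefinite program should remove it. We show that for the sum-of-squares hierarchy this is false in every rank $r\ge2$.

Say that level $t$ \emph{fails} on $G$ if there is a nonempty open set of rank-$r$ matrices, none of which is returned by the level-$t$ relaxation with trace minimization (see Definition~\ref{def:sos}). Such a set contains generic matrices. Put
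\[
\kappa_r=\max\Big\{\frac65,\ \frac{\lfloor r/3\rfloor+1}{2}\Big\},\qquad
\kappa_r'=\max\Big\{\frac65,\ \frac{\lfloor r/4\rfloor+1}{2}\Big\}.
\]

\begin{theorem}\label{thm:main}
Fix $r\ge2$ and let $m=n$. In each of the following cases, every rank-$r$ matrix with nonzero $r\times r$ minors is the only completion of rank at most $r$ of its entries on $G$, and all the levels indicated fail.
\begin{enumerate}[(a)]
\item $G$ is a $d$-regular bipartite Ramanujan graph of girth $g$ with $d\ge4096r^2$, and $t\le(9/7)^{g/2}/168$. On the graphs of Lubotzky, Phillips and Sarnak~\cite{LPS} this bound is $n^{\Omega(1/\log d)}$.
\item $G$ is a random $d$-regular bipartite graph with $d\ge4096r^2$ fixed, and $t\le\delta n/d^8$.
\item Each entry is observed independently with probability $d/n$, where $d\ge Cr^2\log n$, and $t\le\delta n/d^{\kappa/(\kappa-1)}$. Here $\kappa\in(1,\kappa_r)$ is any fixed number for which this bound tends to infinity.
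\end{enumerate}
Statements (b) and (c) hold with probability tending to one. The constant $C$ is absolute, and $\delta>0$ is absolute in (b) and depends on $\kappa$ and $r$ in (c).
\end{theorem}

For $r\ge3$ the failure concerns every matrix. In cases (a) and (b), and in case (c) with $\kappa_r'$ in place of $\kappa_r$, the constraints of the relaxation do not determine any nonzero missing entry of any matrix. Moreover, trace minimization loses the matrix once the row and the column of that entry are multiplied by a large constant (Corollary~\ref{cor:fail}).

Case (c) is complemented by the following upper bound.

\begin{theorem}\label{thm:upper}
Fix $r\ge2$ and let $m=n$. Observe each entry independently with probability $p\ge C_r\,n^{-2/(r+1)}(\log n)^{1/(r(r+1))}$, where $C_r$ is large enough. With probability tending to one, level $\lceil(r+1)/2\rceil$ recovers every generic matrix of rank $r$.
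\end{theorem}

The number of random entries needed by a bounded level to recover all generic matrices therefore lies between
\[
n^{2-\min\{5/6,\ 6/(r+1)\}-o(1)}\qquad\text{and}\qquad n^{2-2/(r+1)+o(1)},
\]
although $O(n\log n)$ entries determine them. We have not closed the gap between the two exponents. We also give no estimate of the size of the open sets on which the hierarchy fails.

The proof starts from degenerate data that have many true completions. Averaging over these completions gives a functional that is positive definite modulo the equations of small subgraphs. If small subgraphs are sparse, this functional can be carried to all nearby data, even though the true completions disappear.

\subsection{Main results}

\subsubsection{Mathematical preliminaries}

Let $V$ be the disjoint union of the rows and the columns. For $U\subset V$, let $E(U)$ be the set of edges inside $U$ and let $e(U)=|E(U)|$. A property of rank-$r$ matrices is \emph{generic} if it holds outside a proper algebraic subset.

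\begin{definition}[sparse graph]
The graph $G$ is \emph{$(s,\kappa)$-sparse} if $e(U)\le\kappa|U|$ whenever $|U|\le s$.
\end{definition}

We use four standard facts. The first two are in~\cite[Chapters 5 and 8]{BCR} and the last two in~\cite[Chapters 17 and 18]{Eisenbud}.
\begin{enumerate}[(F1)]
\item A first-order formula with real coefficients is equivalent to one and the same quantifier-free formula over all real closed fields containing $\R$.
\item If $c_0$ lies in the closure of a semialgebraic set $\Sigma$, there is a real analytic curve $c$ with $c(0)=c_0$ and $c(\eps)\in\Sigma$ for all small $\eps>0$.
\item If $(z_e)$ is a regular sequence and $\sum_e h_ez_e=0$, then $h_e=\sum_{e'}s_{ee'}z_{e'}$ for some antisymmetric matrix $(s_{ee'})$.
\item Suppose that the common zero set of $\ell$ complex polynomials is irreducible and contains a point where their Jacobian has rank $\ell$. Then they generate a prime ideal.
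\end{enumerate}

\subsubsection{Sums-of-squares}

\begin{definition}[level $t$]\label{def:sos}
For data $c\in\R^E$ and $t\ge1$, let $\cF_t(c)$ be the set of linear functionals $L$ on polynomials of degree at most $2t$ in the entries of $X$ such that
\[
L(1)=1,\qquad L(f^2)\ge0\ \ (\deg f\le t),\qquad L(fh)=0\ \ (\deg fh\le2t),
\]
where $h$ ranges over the polynomials $X_e-c_e$, $e\in E$, and the minors of $X$ of order $r+1$. The trace of $L$ is $\Tr L=\sum_qL(q^2)$, the sum being over monomials $q$ of degree at most $t$. Level $t$ \emph{recovers} $X_0$ if some minimizer of $\Tr L$ over $\cF_t((X_0)_E)$ has $L(X_{ij})=(X_0)_{ij}$ for all $i,j$.
\end{definition}

This is the relaxation used in~\cite{Cosse}. Our lower bounds all come from the next theorem.

\begin{theorem}\label{thm:feasible}
Let $r\ge2$ and $1\le\kappa<\kappa_r$. Let $G$ be $(s,\kappa)$-sparse and let $1\le t\le(1-\kappa/\kappa_r)s/8$. There is a matrix $A$ of rank less than $r$ with the following property. Let $\eta>0$, and let $\Psi$ be a finite set of polynomials that are positive at $A$. Then for every $c$ in some neighborhood of $A_E$ in $\R^E$, there is $L\in\cF_t(c)$ with
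\begin{equation}\label{eq:extra}
|L(q)-q(A)|<\eta\qquad\text{and}\qquad L(\psi f^2)\ge0
\end{equation}
for all monomials $q$ of degree at most $2t$, all $\psi\in\Psi$ and all $f$ with $\deg\psi f^2\le2t$.

If $r\ge3$ and the hypotheses hold with $\kappa_r'$ in place of $\kappa_r$, one can take $A=0$.
\end{theorem}

When $A=0$, scaling shows that $\cF_t(c)$ is nonempty for \emph{every} $c$. By a dimension count, almost every $c$ has no completion of rank less than $|E|/(m+n)$. On the graphs of Theorem~\ref{thm:main}(b), linearly many levels thus accept as rank three data that need rank $d/2$.

\begin{corollary}\label{cor:fail}
Assume the hypotheses of Theorem~\ref{thm:feasible}. Let $r\le\min(m,n)$ and let $e_0=(i_0,j_0)\notin E$.
\begin{enumerate}[(i)]
\item Level $t$ fails on $G$.
\item Suppose that $r\ge3$ and that the hypotheses hold with $\kappa_r'$. Let $X_0$ be any matrix of rank $r$ with $(X_0)_{e_0}\ne0$. Then some $L\in\cF_t((X_0)_E)$ has $|L(X_{e_0})|\le|(X_0)_{e_0}|/2$. For all large $T$, level $t$ does not recover the matrix obtained by multiplying row $i_0$ and column $j_0$ of $X_0$ by $T$.
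\end{enumerate}
\end{corollary}

\begin{proof}
Nonnegative univariate polynomials are sums of squares. Applying this to a convex power minus its tangent line gives $L(X_{e_0}^{2\ell})\ge L(X_{e_0})^{2\ell}$ for $1\le \ell\le t$ and every $L\in\cF_t(c)$.

(i) Let $M=1+\sum_{\deg q\le t}q(A)^2$. By Theorem~\ref{thm:feasible}, the minimal trace is at most $M$ for all data in an open neighborhood $\mathcal N$ of $A_E$. Hence no $X_0$ with $(X_0)_E\in\mathcal N$ and $(X_0)_{e_0}^2>M$ is recovered. These conditions are open. They hold for the matrix obtained from $A$ by making the entry $e_0$ large. That matrix has rank at most $r$, so it is a limit of matrices of rank $r$.

(ii) Multiplying rows and columns by nonzero constants maps feasible functionals to feasible functionals for the rescaled data. Multiply $X_0$ by $\eps^3$, and then multiply row $i_0$ and column $j_0$ by $\eps^{-2}$. The observed entries become $O(\eps)$, while the entry $e_0$ is multiplied by $\eps^{-1}$. For small $\eps$, Theorem~\ref{thm:feasible} with $A=0$ gives a feasible functional whose value on $X_{e_0}^{2t}$ is at most one. Undoing the scaling gives $L\in\cF_t((X_0)_E)$ with $L(X_{e_0}^{2t})\le\eps^{2t}$. Fix such an $\eps\le|(X_0)_{e_0}|/2$. This proves the first claim.

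Now multiply row $i_0$ and column $j_0$ by $T$. The trace of the rescaled $L$ is $T^{4t}L(X_{e_0}^{2t})+O(T^{4t-2})$. Any feasible functional with the correct first moments has trace at least $T^{4t}(X_0)_{e_0}^{2t}$, which is larger for large $T$.
\end{proof}

Because of the set $\Psi$, the proof of (i) still works if constraints $X_{ij}^2\le R^2$ are added, for any large enough $R$. The failure is therefore not caused by the lack of a bound on the entries.

We now reduce Theorem~\ref{thm:feasible} to a statement about one system of equations that does not involve the data. Fix $k,k'\ge1$ and vectors $a_v\in\R^k$, $v\in V$, any $k$ of which are linearly independent. Each vertex $v$ carries a finite block $x_v$ of variables, together with vectors $\alpha_v$ and $y_v$ of lengths $k$ and $k'$ whose entries are polynomials in $x_v$. For a row $i$ and a column $j$ let
\begin{equation}\label{eq:z}
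z_{ij}=\ip{a_j}{\alpha_i}+\ip{a_i}{\alpha_j}+\ip{y_i}{y_j}.
\end{equation}
For $W\subset V$, let $P_W$ be the ring of real polynomials in the blocks $x_v$, $v\in W$. Let $I_W\subset P_W$ be the ideal generated by the $z_e$ with $e\in E(W)$. Let $Y$ be the set of real points $x=(x_v)_{v\in V}$ at which $z_e=0$ for \emph{all} $e\in E$.

\begin{condition}[local basis]\label{cond:basis}
There is a family $\cW$ of subsets of $V$ that contains $\emptyset$, is closed under intersection, and has a member containing any given $4t$ vertices. There is also a set $B$ of monomials. They satisfy the following.
\begin{enumerate}[(B1)]
\item For $W\in\cW$, the polynomials $z_e$, $e\in E(W)$, form a regular sequence in some order.
\item For $W\in\cW$, the set $B\cap P_W$ spans $P_W$ modulo $I_W$.
\item The elements of $B$ are linearly independent as functions on $Y$.
\end{enumerate}
\end{condition}

Let $P=\sum_{W\in\cW}P_W$. For a monomial $q\in P$, let $\cl(q)$ be the smallest $W\in\cW$ with $q\in P_W$.

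\begin{proposition}\label{prop:deform}
Under Condition~\ref{cond:basis}, the conclusion of Theorem~\ref{thm:feasible} holds with $A=(\ip{a_i}{a_j})$ if $r\ge k+k'$, and with $A=0$ if $r\ge2k+k'$.
\end{proposition}

\begin{proof}
In the two cases set, respectively,
\[
X_{ij}(x,\eps)=\ip{a_i+\eps\alpha_i}{a_j+\eps\alpha_j}+\eps\ip{y_i}{y_j},
\qquad X_{ij}(x,\eps)=\eps z_{ij}.
\]
The matrix $X(x,\eps)$ has rank at most $r$ identically, and $X_{ij}(x,\eps)=A_{ij}+\eps z_{ij}+O(\eps^2)$.

Let $\Omega$ be the set of $c$ for which some $L\in\cF_t(c)$ satisfies~\eqref{eq:extra}. It is semialgebraic by (F1). Suppose that $A_E$ is not in its interior. By (F2), after replacing $\eps$ by $\eps^2$, there is an analytic curve $c(\eps)=A_E+O(\eps^2)$ that lies outside $\Omega$ for small $\eps>0$. We identify it with its Taylor series and put
\[
z_e^\eps=\frac{X_e(x,\eps)-c_e(\eps)}{\eps}=z_e+O(\eps).
\]
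For $W\in\cW$, let $J_W$ be the ideal of $P_W[[\eps]]$ generated by the $z_e^\eps$ with $e\in E(W)$.

\emph{Normal forms.} We first check that $\eps f\in J_W$ implies $f\in J_W$. Write $\eps f=\sum_eh_ez_e^\eps$ and set $\eps=0$. By (B1) and (F3), $h_e|_{\eps=0}=\sum_{e'}s_{ee'}z_{e'}$ with $(s_{ee'})$ antisymmetric. Subtracting $\sum_{e'}s_{ee'}z_{e'}^\eps$ from $h_e$ does not change the sum and makes every $h_e$ divisible by $\eps$. Hence $f\in J_W$.

Applying (B2) to one power of $\eps$ after another, we see that each $f\in P_W[[\eps]]$ is congruent modulo $J_W$ to a series $N_W(f)$ with coefficients in the span of $B\cap P_W$. This series is unique. Indeed, if a nonzero series of this kind were in $J_W$, its lowest nonzero coefficient would lie in $I_W$ by the previous paragraph. That coefficient would vanish on $Y$, contrary to (B3).

By uniqueness, $N_W$ is $\R[[\eps]]$-linear and extends $N_{W'}$ whenever $W'\subset W$ in $\cW$. So the rule $N(q)=N_{\cl(q)}(q)$ defines an $\R[[\eps]]$-linear map $N$ on $P[[\eps]]$ that agrees with every $N_W$. For $f\in P$, the constant term of $N(f)$ coincides with $f$ on $Y$.

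\emph{The functional.} By (B2) for $W=\emptyset$ we have $1\in B$, so $Y$ is nonempty by (B3). Take a dense sequence $(x^{(\ell)})$ in $Y$, and let $\mu$ be the probability measure with weights proportional to $2^{-\ell}e^{-|x^{(\ell)}|}$. Every polynomial is $\mu$-integrable, and $\int f^2\,d\mu>0$ unless $f$ vanishes on $Y$.

A monomial of degree at most $2t$ in $X$ involves at most $4t$ vertices. For $f$ of degree at most $2t$ we can therefore define, coefficient by coefficient,
\[
L(f)=\int N\big(f(X(x,\eps))\big)\,d\mu\ \in\ \R[[\eps]].
\]
Then $L(1)=1$ and $L(f)=f(A)+O(\eps)$. The minors of order $r+1$ vanish at $X(x,\eps)$, so $L$ annihilates their multiples. If $q$ is a monomial of degree less than $2t$ and $e\in E$, choose $W\in\cW$ containing the vertices of $q$ and of $e$. Then $q\,(X_e-c_e(\eps))$ becomes $\eps qz_e^\eps\in J_W$, so $L$ annihilates it too.

\emph{Positivity.} Order the field $\R((\eps))$ by the sign of the lowest coefficient. Let $\psi\in\Psi\cup\{1\}$, and let $f$ be a polynomial in $X$ with coefficients in $\R[[\eps]]$ and $\deg\psi f^2\le2t$. We regard both as series in $\eps$ through $X=X(x,\eps)$, and put $\pi=N(f)$.

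Let $q_0$ be a monomial of $\psi$ and let $q_1,q_2$ be monomials of $f$. Some $W\in\cW$ contains all their vertices. In $P_W[[\eps]]$ we have $q_0q_1q_2\equiv q_0N(q_1)N(q_2)$ modulo $J_W$. Summing over all such triples gives $N(\psi f^2)=N(\psi\pi^2)$. If $\pi=0$, then $L(\psi f^2)=0$. Otherwise $\pi=\eps^\ell(\pi_0+O(\eps))$, where $\pi_0$ is a nonzero combination of elements of $B$. In that case
\[
L(\psi f^2)=\eps^{2\ell}\Big(\psi(A)\int\pi_0^2\,d\mu+O(\eps)\Big),
\]
which is positive by (B3). So each quadratic form $f\mapsto L(\psi f^2)$ is positive semidefinite over $\R((\eps))$. Diagonalizing it shows that it remains so over the real closure of this field.

\emph{Return to the real numbers.} We have shown that the formula defining $\Omega$ holds at the series $c(\eps)$ in a real closed extension of $\R$. By (F1), its truth depends only on the signs of finitely many polynomials at $c(\eps)$. These are also their signs along the curve for small real $\eps>0$. Hence $c(\eps)\in\Omega$ for small $\eps>0$, a contradiction.
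\end{proof}

It remains to verify Condition~\ref{cond:basis}. We do so first for $k=k'=1$, which reaches rank two, and then for larger $k$ and $k'$, which allows denser graphs.

\subsubsection{Rank 2 case}

\begin{definition}[ear]
An \emph{ear} of $W\subset V$ is a path with two, three or four edges whose ends lie in $W$ and whose other vertices lie outside $W$. A $4$-cycle with exactly one vertex in $W$ also counts as an ear.
\end{definition}

\begin{proposition}\label{prop:rank2}
Let $G$ be $(s,\kappa)$-sparse with $\kappa<6/5$, and let $s\ge43t$. Then Condition~\ref{cond:basis} holds with $k=k'=1$ and $a_v=1$ for all $v$.
\end{proposition}

\begin{proof}
Give each column $j$ the variables $(\alpha_j,y_j)$. Give each row $i$ the variables $(\gamma_i,\sigma_i,y_i)$ and set $\alpha_i=-\gamma_i-\sigma_iy_i$. Then
\begin{equation}\label{eq:z2}
z_{ij}=\alpha_i+\alpha_j+y_iy_j=\alpha_j-\gamma_i+y_i(y_j-\sigma_i).
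\end{equation}

\emph{The family $\cW$.} Let $\cW$ consist of the sets of at most $s$ vertices that have no ear. An ear of $W_1\cap W_2$ has an interior vertex outside one of the two sets, and so contains an ear of that set. Thus $\cW$ is closed under intersection.

Starting from a set $U$ with $|U|\le4t$, add ears one at a time. Each ear adds $\ell\le3$ vertices and at least $\ell+1\ge4\ell/3$ edges. As long as the current set $W$ has at most $s$ vertices,
\[
\tfrac43(|W|-|U|)\le e(W)\le\tfrac65|W|,
\]
so that $|W|\le40t$. Since $40t+3\le s$, the process ends at a member of $\cW$.

\emph{The local ideals.} We prove by induction on $|W|\le s$ that the generators of $I_W$ form a regular sequence, and that
\begin{equation}\label{eq:real}
\text{every polynomial of $P_W$ that vanishes at the real zeros of $I_W$ lies in $I_W$.}
\end{equation}
For this step we use $(\alpha_i,\sigma_i,y_i)$ as coordinates on a row. The variable $\sigma_i$ then occurs in no equation.

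A nonempty $W$ contains a vertex of degree at most one in $W$, or two adjacent vertices of degree two in $W$. Otherwise
\[
|W|=\sum_{ij\in E(W)}\Big(\frac1{\deg_Wi}+\frac1{\deg_Wj}\Big)\le\frac56\,e(W),
\]
contrary to sparsity. A vertex $v$ of degree at most one contributes at most one equation, which eliminates $\alpha_v$, and the induction step is immediate.

Suppose instead that $i$ and $j$ are adjacent of degree two, with other neighbors $j'$ and $i'$. Put $W'=W\setminus\{i,j\}$. The equations $z_{ij'}$ and $z_{i'j}$ eliminate $\alpha_i$ and $\alpha_j$, and $z_{ij}$ becomes $\xi\zeta-h$, where
\[
\xi=y_i-y_{i'},\qquad\zeta=y_j-y_{j'},\qquad h=\alpha_{i'}+\alpha_{j'}+y_{i'}y_{j'}\in P_{W'}.
\]
This is not a zero divisor in $(P_{W'}/I_{W'})[\sigma_i,\xi,\zeta]$. Modulo it, every polynomial has the form $f_0+\sum_{\ell\ge1}(f_\ell\xi^\ell+f_{-\ell}\zeta^\ell)$ with coefficients in $P_{W'}[\sigma_i]$. Over a real zero of $I_{W'}$, the set $\xi\zeta=h$ is a hyperbola or the union of two axes. In both cases the functions $1,\xi^\ell,\zeta^\ell$ are linearly independent on it. So if the polynomial vanishes at the real zeros of $I_W$, all its coefficients vanish at the real zeros of $I_{W'}$. This completes the induction and proves (B1).

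\emph{The set $B$.} Return to the original variables and split them into three layers. The top layer consists of the $y_i$ of the rows, the middle layer of the column variables $\alpha_j,y_j$, and the bottom layer of the $\gamma_i,\sigma_i$. Compare monomials first by their degree in the top layer, then by their degree in the middle layer, then by their degree in the bottom layer. Break ties lexicographically. This is a monomial order.

Let $B$ be the set of monomials $q\in P$ that are not the leading monomial of an element of $I_{\cl(q)}$. A monomial $q\in P_W\setminus B$, with $W\in\cW$, is congruent modulo $I_W$ to a combination of smaller monomials of $P_{\cl(q)}\subset P_W$. This gives (B2).

\emph{Independence.} Suppose that a nonzero combination $F$ of elements of $B$ vanishes on $Y$. Let $q$ be its leading monomial and let $W=\cl(q)$. Call a column \emph{special} if it lies in $W$ or has a neighbor in $W$. Since $W$ has no ear, a column outside $W$ has at most one neighbor in $W$, and a row outside $W$ has at most one special neighbor. With a parameter $\theta$, assign the variables outside $W$ as follows.
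\begin{itemize}
\item A column $j$ with a neighbor $i\in W$ receives $(\alpha_j,y_j)=(\gamma_i,\sigma_i)$. Any other column receives $(\alpha_j,y_j)=(0,\theta)$.
\item A row $i$ receives $(\gamma_i,\sigma_i)=(0,\theta)$. It receives $y_i=\alpha_j/(\theta-y_j)$ if it has a special neighbor $j$, and $y_i=0$ otherwise.
\end{itemize}
By~\eqref{eq:z2}, this makes $z_e$ vanish for every edge $e\notin E(W)$. Every real zero of $I_W$ therefore extends to a point of $Y$ for all large $\theta$.

Make this substitution in $F$ and expand the result as a Laurent series in $1/\theta$. Its coefficients lie in $P_W$ and vanish at the real zeros of $I_W$. By~\eqref{eq:real}, the coefficient $F_0$ of $\theta^0$ lies in $I_W$.

The substitution fixes the monomials of $P_W$. It replaces each variable outside $W$ by a series involving only $\theta$ and variables of strictly lower layers. A monomial of $F$ that is not in $P_W$ thus contributes to $F_0$ only monomials smaller than itself. Hence $q$ is the leading monomial of $F_0\in I_{\cl(q)}$, which contradicts $q\in B$. This proves (B3).
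\end{proof}

\subsubsection{General case}

For larger $k$ and $k'$ we prove independence by sending some vertices to infinity. The equations that survive there are those of an orthogonal representation of a graph~\cite{LSS}. The following lemma is in the spirit of~\cite{LSS,CW}, and we include its proof. Call a family of vectors \emph{good} if any $D$ or fewer of them are linearly independent.

\begin{lemma}\label{lem:lss}
Let $H$ be a graph of maximum degree at most $D$. Give each vertex a vector $y_v$ of $2D$ variables, and let $\Lambda$ be the ideal generated by the $\ip{y_v}{y_w}$, $vw\in H$. The Jacobian of these generators has full row rank at every good zero. A real polynomial that vanishes at all good real zeros lies in $\Lambda$.
\end{lemma}

\begin{proof}
Work over $\mathbb C$ with the standard bilinear form. At any zero, $y_v$ can move freely in the orthogonal complement of its neighbors, which has dimension at least $D$. An arbitrarily small move takes it off all the spans of $D-1$ or fewer other vectors. Moving each vertex once shows that the good zeros are dense in the zero set.

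Order the vertices, and consider the zeros at which the earlier neighbors of each vertex are linearly independent. This set contains the good zeros. On it the Jacobian is block triangular and has full row rank. It is built one vertex at a time, by passing to an open subset and then to a vector bundle, all defined over $\R$. It is therefore irreducible, and its real points are Zariski dense. So the whole zero set is irreducible and the good real zeros are Zariski dense in it. By (F4), $\Lambda$ generates a prime ideal over $\mathbb C$, and the last claim follows.
\end{proof}

\begin{proposition}\label{prop:general}
Let $G$ be $(s,\kappa)$-sparse with $\kappa<\kappa^*=(D+1)/2$, and let $1\le t\le(1-\kappa/\kappa^*)s/8$. Then Condition~\ref{cond:basis} holds with $k=D$ and $k'=2D$.
\end{proposition}

\begin{proof}
The variables of a vertex are the entries of $x_v=(\alpha_v,y_v)$.

\emph{The family $\cW$.} An \emph{obstruction} to $W$ is a nonempty set $T\subset V\setminus W$, with $|T|\le s/2$, each of whose vertices has more than $D$ neighbors in $W\cup T$. Let $\cW$ consist of the sets of at most $s/2$ vertices that have no obstruction. If $T$ is an obstruction to $W_1\cap W_2$, then for some $\ell\in\{1,2\}$ the set $T\setminus W_\ell$ is nonempty, and it is an obstruction to $W_\ell$. So $\cW$ is closed under intersection.

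Starting from $U$ with $|U|\le4t$, add obstructions one at a time. If the current set has at most $s/2$ vertices, the next set $W$ has at most $s$. Then $\kappa^*(|W|-|U|)\le e(W)\le\kappa|W|$, which gives
\[
|W|\le\frac{|U|}{1-\kappa/\kappa^*}\le\frac s2.
\]
The process therefore ends at a member of $\cW$. The case $U=\emptyset$ shows that $\emptyset\in\cW$.

For $W\in\cW$, let $S(W)$ be the set of vertices of $W$ with at most $D$ neighbors in $W$. We need three properties.
\begin{enumerate}[(W1)]
\item A vertex outside $W$ has at most $D$ neighbors in $W$, as it would otherwise be an obstruction.
\item If $v\in S(W)$, then $W\setminus\{v\}\in\cW$. Indeed, an obstruction $T$ to $W\setminus\{v\}$ cannot be $\{v\}$, so $T\setminus W$ would be an obstruction to $W$.
\item If $W'\in\cW$ contains $S(W)$, it contains $W$. Otherwise $W\setminus W'$ would be an obstruction to $W'$.
\end{enumerate}

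\emph{Conditions (B1) and (B2).} A nonempty set of at most $s$ vertices has average degree less than $D+1$. So it can be ordered in such a way that each vertex $v$ has at most $D$ earlier neighbors $w$. The vectors $a_w$ of these neighbors are independent, so their equations $z_{vw}$ can replace some of the coordinates of $\alpha_v$. After this triangular change of variables, the $z_e$ with $e\in E(W)$ are part of a coordinate system of $P_W$. This proves (B1).

For each $W\in\cW$, choose a set $B_W$ of monomials whose classes form a basis of
\begin{equation}\label{eq:quot}
P_W\Big/\Big(I_W+\sum_{W'\in\cW,\ W'\subsetneq W}P_{W'}\Big).
\end{equation}
Let $B$ be the union of these disjoint sets. Then (B2) follows by induction on $|W|$.

\emph{Independence.} Suppose that $F=\sum_Wf_W$ vanishes on $Y$, where $f_W$ is in the span of $B_W$ and not all $f_W$ are zero. Choose $W$ maximal with $f_W\ne0$. Since $0\in Y$, the polynomial $F$ is not a nonzero constant, so $W\ne\emptyset$. Put $S=S(W)$ and $f=f_W$. By (W3), each monomial of $F-f$ omits all the variables of some vertex of $S$.

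Grade $P_W$ by the multidegree $\nu\in\mathbb N^S$ that records the degree in each block $x_v$, $v\in S$. The component of $z_{vw}$ of largest multidegree is
\[
\bar z_{vw}=
\begin{cases}
\ip{y_v}{y_w}&\text{if }v,w\in S,\\
\ip{a_w}{\alpha_v}+\ip{y_v}{y_w}&\text{if }v\in S,\ w\notin S,\\
z_{vw}&\text{if }v,w\notin S.
\end{cases}
\]
Its other components have smaller multidegree in the coordinatewise order. Let $\bar I$ be the ideal generated by the $\bar z_e$, $e\in E(W)$.

Order $W\setminus S$ as in the proof of (B1), and put $S$ last. The generators of the second and third kinds then replace coordinates of the vectors $\alpha_v$, as before. The generators of the first kind are those of Lemma~\ref{lem:lss} for the graph $(W,E(S))$. Call a real zero of $\bar I$ good if $(y_v)_{v\in W}$ is good. By the lemma, the Jacobian of the $\bar z_e$ has full row rank at each good zero, and a polynomial vanishing at all good zeros lies in $\bar I$.

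If a multihomogeneous component of $f$ lies in $\bar I$, write it as $\sum_eh_e\bar z_e$ with multihomogeneous $h_e$, and replace it by $\sum_eh_e(\bar z_e-z_e)$. This lowers the multidegree and changes $f$ by an element of $I_W$, so it does not affect its values on $Y$. After finitely many steps, no nonzero component of $f$ lies in $\bar I$.

The class of $f$ in~\eqref{eq:quot} is still nonzero. By (W2), some component $f_\nu$ has $\nu_v\ge1$ for all $v\in S$. Choose such a $\nu$ that is maximal in the coordinatewise order, and a good zero $\hat x$ with $f_\nu(\hat x)\ne0$.

We now build a family of points of $Y$ that tends to infinity in the direction $\hat x$. Let $\tau=(\tau_v)_{v\in S}$ be small, and set $\tau_v=1$ for $v\in W\setminus S$. Consider the equations
\[
\tau_w\ip{a_w}{\hat\alpha_v}+\tau_v\ip{a_v}{\hat\alpha_w}+\ip{\hat y_v}{\hat y_w}=0,\qquad vw\in E(W).
\]
At $\tau=0$ they are the equations $\bar z_{vw}=0$. The implicit function theorem gives an analytic solution $\hat x(\tau)$ with $\hat x(0)=\hat x$. When all $\tau_v$ are nonzero, the blocks $x_v(\tau)=\hat x_v(\tau)/\tau_v$ form a zero of $I_W$.

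Split $\R^{2D}$ into orthogonal subspaces $R_1$ and $R_2$ of dimension $D$, chosen so that the projections of $(\hat y_v(0))_{v\in W}$ on each of them are good. A generic splitting has this property. For $w\notin W$ set $\alpha_w=0$. Take $y_w$ in $R_1$ if $w$ is a row, and in $R_2$ if $w$ is a column, to be the solution of least norm of
\[
\ip{a_w}{\hat\alpha_v(\tau)}+\ip{\hat y_v(\tau)}{y_w}=0\qquad\text{for all neighbors }v\in W\text{ of }w.
\]
By (W1) there are at most $D$ equations, and they are independent for small $\tau$. So $y_w$ exists and is analytic at $\tau=0$. The edges with one end in $W$ are now satisfied. Those with no end in $W$ are satisfied because $R_1\perp R_2$. Thus $x(\tau)\in Y$, and the Laurent series $F(x(\tau))$ is zero.

Consider its coefficient of $\tau^{-\nu}$. A monomial that omits $v\in S$ produces no negative power of $\tau_v$, so $F-f$ does not contribute. A component $f_{\nu'}$ produces $\tau^{-\nu'}$ times a power series. It contributes only if $\nu'\ge\nu$, that is, only if $\nu'=\nu$. The coefficient is therefore $f_\nu(\hat x)\ne0$. This contradiction proves (B3).
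\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
If $r\le5$, then $\kappa_r=6/5$ and $t\le s/48$. Apply Propositions~\ref{prop:rank2} and~\ref{prop:deform} with $k+k'=2$. If $r\ge6$, apply Propositions~\ref{prop:general} and~\ref{prop:deform} with $D=\lfloor r/3\rfloor$, so that $k+k'=3D\le r$. In both cases $A$ has rank at most $k<r$.

For $A=0$, use Proposition~\ref{prop:rank2} when $3\le r\le7$, since $2k+k'=3$. Use Proposition~\ref{prop:general} with $D=\lfloor r/4\rfloor$ when $r\ge8$, since $2k+k'=4D\le r$.
\end{proof}

\subsubsection{Expanders and random graphs}

To prove Theorem~\ref{thm:main} we must check that its graphs are sparse and that they determine the matrix. The proof of uniqueness combines a rescaling in the manner of Forster~\cite{Forster} with the mixing argument of~\cite{HSS}. Let $M_G$ be the bi-adjacency matrix of $G$ and let $\mathbf J$ be the all-ones matrix.

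\begin{proposition}\label{prop:unique}
Let $m=n$ and $d\ge4r$. Suppose that all degrees of $G$ are at least $d/2$ and that $\|M_G-\frac dn\mathbf J\|\le\lambda=d/(32r)$. If $X_0$ has rank $r$ and nonzero $r\times r$ minors, then it is the only matrix of rank at most $r$ with its entries on $E$.
\end{proposition}

\begin{proof}
Let $X$ be such a matrix and let $Z=X-X_0$. Choose $h>0$ smaller than the absolute value of every nonzero entry of $Z$. For $\beta\in[0,\infty)^V$ let $Z^\beta_{ij}=e^{-\beta_i-\beta_j}Z_{ij}$. The function
\[
\log(\|Z^\beta\|_*+h)+\frac8n\sum_v\beta_v
\]
attains its minimum. At a minimizer, put $\rho=\|Z^\beta\|_*$. The singular value decomposition gives $Z^\beta_{ij}=\ip{b_i}{b_j}$ with $\sum_i|b_i|^2=\sum_j|b_j|^2=\rho$.

After adding $u$ to $\beta_v$, the nuclear norm is at most $\rho+\frac12(e^{-2u}-1)|b_v|^2$. Minimality therefore gives $|b_v|^2\le8(\rho+h)/n$, with equality if $\beta_v>0$. Hence $\beta$ vanishes on a set $I$ of rows and a set $J$ of columns, each of size at least $7n/8$.

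The entrywise square $Q$ of $Z^\beta$ vanishes on $E$ and has entries $\ip{b_i\otimes b_i}{b_j\otimes b_j}$. Thus $\|Q\|_*\le8\rho(\rho+h)/n$. Since $Z^\beta$ has rank at most $2r$,
\[
\frac dn\,\frac{\rho^2}{2r}\le\frac dn\|Z^\beta\|_F^2=\Big\langle\frac dn\mathbf J-M_G,\,Q\Big\rangle\le\frac{d}{32r}\,\frac{8\rho(\rho+h)}{n}.
\]
It follows that $\rho\le h$, and so $Z$ vanishes on $I\times J$.

The common submatrix on $I\times J$ has rank $r$. We can therefore write $(X_0)_{ij}=\ip{u_i}{u_j}$ and $X_{ij}=\ip{u_i'}{u_j'}$ in $\R^r$ with $u_v=u_v'$ on $I$ and $J$. Let $S$ and $T$ be the sets of rows and of columns where $u_v\ne u_v'$, and assume by symmetry that $|S|\ge|T|$. Any $r$ of the column vectors $u_j$ are independent, so a row of $S$ has fewer than $r$ neighbors outside $T$. Consequently
\[
\frac d4|S|\le e(S\cup T)\le\frac dn|S||T|+\lambda\sqrt{|S||T|}\le\Big(\frac d8+\frac d{32}\Big)|S|.
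\]
Hence $S$ and $T$ are empty, and $X=X_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (a), $\|M_G-\frac dn\mathbf J\|\le2\sqrt{d-1}$. In case (b) this norm is at most $2\sqrt{d-1}+o(1)$ with high probability~\cite{BDH}. In case (c), with high probability, it is $O(\sqrt{d\log n})$ by the matrix Bernstein inequality~\cite{Tropp}, and all degrees are at least $d/2$ by Chernoff's bound. So Proposition~\ref{prop:unique} applies in all three cases. By Corollary~\ref{cor:fail}, it remains to verify sparsity.

(a) By~\cite{AHL}, a graph of average degree $\Delta\ge2$ and girth at least an even number $g$ has at least $2(\Delta-1)^{g/2-1}$ vertices. Taking $\Delta>16/7$ shows that $G$ is $((9/7)^{g/2},8/7)$-sparse. For $\kappa=8/7$ we have $(1-\kappa/\kappa_r)/8\ge1/168$, and the same holds with $\kappa_r'$. The bipartite graphs of~\cite{LPS} have girth at least $(4/3-o(1))\log_{d-1}n$.

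(b) and (c) In case (b) take $\kappa=8/7$ and work in the configuration model. For fixed $d$, it gives a simple graph with probability bounded away from zero. The probability that $\ell$ given pairs are edges is at most $(2d/n)^\ell$. This holds for all $\ell$ in case (c), and for $\ell\le dn/2$ in case (b). Put
\[
s=\frac n{2d}\,(8ed)^{-1/(\kappa-1)}.
\]
A set of $u\le s$ vertices contains at most $u^2/4$ pairs, so there are at most $u^\ell$ ways to choose $\ell=\lceil\kappa u\rceil$ of them. The probability that some such set spans more than $\kappa u$ edges is at most
\[
\sum_{1\le u\le s}\Big(\frac{2en}u\Big)^u\Big(\frac{2ud}n\Big)^{\kappa u}
=\sum_{1\le u\le s}\Big(\frac12\Big(\frac us\Big)^{\kappa-1}\Big)^u .
\]
This tends to zero as $s\to\infty$. Hence $G$ is $(s,\kappa)$-sparse with high probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $X_0=U_1U_2^{\top}$, where both factors have $r$ columns and nonzero maximal minors. Call a set $J$ of $r+1$ columns \emph{covered} if its members have $r$ common neighbors. Let $\omega^J\in\R^n$ be the vector, supported on $J$, of signed maximal minors of the rows of $U_2$ indexed by $J$. Then $U_2^{\top}\omega^J=0$.

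Let $L\in\cF_t((X_0)_E)$ with $2t\ge r+1$. Let $J$ be covered by a set $I$ of $r$ rows. For $i\notin I$, substitute the observed entries of $I\times J$ in the minor on $(I\cup\{i\})\times J$. The result is a nonzero multiple of $\sum_j\omega^J_jX_{ij}$, and $L$ annihilates it. For $i\in I$, the data give the same conclusion. So each row of the matrix $(L(X_{ij}))$ is orthogonal to every such $\omega^J$.

Suppose that these vectors span a space of dimension $n-r$. Then each row of $(L(X_{ij}))$ lies in the row space of $X_0$. With high probability every row has at least $r$ observed entries, and these force $(L(X_{ij}))=X_0$.

The spanning condition is Zariski open in $U_2$, so it suffices to verify it for one $U_2$. Split the columns into $r$ classes of nearly equal size, and let row $j$ of $U_2$ be the basis vector of $\R^r$ that indexes the class of $j$. If $J$ meets every class, it contains exactly two members $j,j'$ of one class, and $\omega^J=\pm(e_j-e_{j'})$. Join $j$ to $j'$ when some such $J$ is covered. It is enough to show that each class is connected.

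Fix a subset $S$ of a class, of size $u\ge1$ and at most half the size of the class. Consider the copies of $K_{r,r+1}$ that have one column in $S$, one in the rest of the class, and one in each other class. Their expected number $\phi$ is of order $un^{2r}p^{r(r+1)}$. Two copies with a common edge meet in some $K_{a,b}$ with $1\le a\le r$ and $1\le b\le r+1$. A given copy meets $O(n^{2r+1-a-b})$ copies in this way. The expected number $\Delta$ of ordered pairs of copies with a common edge, equal pairs included, therefore satisfies
\[
\Delta=O\Big(\frac{\phi^2}{u\,\min_{a,b}n^{a+b-1}p^{ab}}\Big).
\]
The exponent $a+b-1-2ab/(r+1)$ is affine in each of $a$ and $b$. It is zero at $(r,r+1)$ and positive at the other three corners, so it is positive at all other pairs. For large $n$ the minimum is thus at least $C_r^{r(r+1)}\log n$.

By Janson's inequality~\cite[Chapter 2]{JLR}, no copy appears with probability at most $\exp(-\phi^2/(2\Delta))$. This is at most $n^{-2u}$ if $C_r$ is large. A union bound over the at most $n^u$ sets $S$ of each size $u$ finishes the proof.
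\end{proof}

\section{Connections with existing work}

\subsection{(Pseudo-)random sampling and incoherence}\label{sec:random}

Cand\`es and Tao~\cite{CT} showed that nuclear norm minimization recovers incoherent matrices from nearly linearly many random entries. The optimal count $O(\mu rn\log n)$, where $\mu$ is the coherence, was recently reached by Hariri~\cite{Hariri} and by Yan et al.~\cite{Yan}. Bhojanapalli and Jain~\cite{BJ}, and later Burnwal and Vidyasagar~\cite{BV}, obtained exact recovery on Ramanujan graphs under incoherence and further conditions on the singular vectors. Heiman, Schechtman and Shraibman~\cite{HSS} bound the average error on expanders in terms of the $\gamma_2$-norm. Theorem~\ref{thm:main} shows that, on these same kinds of graphs, passing to a higher fixed level of the hierarchy does not remove the need for an assumption on the matrix.

Our lower bounds concern this hierarchy and do not rule out other efficient algorithms. Chen et al.~\cite{CBSW} complete coherent matrices by adapting the sampling, or the weights of the nuclear norm, to the leverage scores. Kelner et al.~\cite{KLLST} recover $99\%$ of the rows and columns of any low rank matrix from random entries. The hard instances of Corollary~\ref{cor:fail}(ii) include diagonal rescalings of incoherent matrices, for which a weighted nuclear norm with the right weights succeeds whenever the unweighted one succeeded before the rescaling.

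\subsection{Deterministic/algebraic constructions}\label{sec:algebraic}

Singer and Cucuringu~\cite{SC}, Kir\'aly, Theran and Tomioka~\cite{KTT}, and Pimentel-Alarc\'on, Boston and Nowak~\cite{PBN} study the patterns that determine a generic matrix. The proof of Theorem~\ref{thm:upper} uses the kernel vectors supported on $r+1$ coordinates that underlie~\cite{PBN}. Hardt et al.~\cite{HMRW} prove conditional hardness results for adversarial patterns. Our bounds are unconditional, and they hold on the patterns that are usually regarded as the most favorable.

The closest works are~\cite{CD} and~\cite{Cosse}. Theorem~\ref{thm:main} shows that the result of~\cite{CD} is special to rank one. In rank two, unique completability is already compatible with the failure of linearly many levels. There is no conflict with~\cite{Cosse}, whose patterns contain $K_{r+1,r+1}$ minus an edge and so are not sparse in our sense. Theorem~\ref{thm:feasible} shows that small dense subgraphs are in fact necessary. If a fixed level recovers all generic matrices of rank $r\ge2$ from a pattern with a missing entry, then for each $\kappa<\kappa_r$ the graph has a set $U$ of bounded size with $e(U)>\kappa|U|$.

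\subsection{Degree lower bounds}

Reducing each monomial modulo the equations of a small closure of its support is the method of Alekhnovich and Razborov~\cite{AR} for polynomial calculus. Romero and Tun\c cel~\cite{RT} and Conneryd et al.~\cite{CRNPR} applied it to graph colouring. The closure under short paths and the order-decreasing substitution in Proposition~\ref{prop:rank2} follow their approach. That method gives the linear constraints on a functional, but not its positivity. For colouring, low levels of sum-of-squares do succeed on random regular graphs of large degree, where polynomial calculus fails (see~\cite{CRNPR}).

Positivity is obtained here by deforming a true measure. Deducing the sign of a sum of squares from its extreme terms is familiar from the moment problem on noncompact sets~\cite{PS}. The ideals of Lemma~\ref{lem:lss} were studied by Conca and Welker~\cite{CW}. For complete bipartite graphs they also appear in the recent work of Kunisky and Yu~\cite{KY} on sum-of-squares proofs of linear-algebraic principles.

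We expect that Theorem~\ref{thm:feasible} remains true with $(r+1)/2$ in place of $\kappa_r$, at least on some open set of realizable data. This would make the exponent in Theorem~\ref{thm:upper} exact. We have no proof of it.

\end{document}
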